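# On the Optimal Cost of Multilevel Monte Carlo with Recycled Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Delayed multilevel Monte Carlo (MLMC) shortens the parallel running time of stochastic gradient descent (SGD) by keeping fine-level gradients from earlier steps. Its known bound on the total work, however, is no better than that of ordinary MLMC. We ask how much work recycling can save. For smooth non-convex objectives with arbitrary level costs, variances and smoothness constants, we determine the minimax cost of finding an $\varepsilon$-stationary point for small $\varepsilon$, up to universal constants. An extrapolated delayed estimator attains this cost, and the lower bound covers all randomized algorithms. When cost grows at rate $c$ and variance and smoothness decay at rates $b$ and $d$, the classical MLMC condition $b>c$ becomes $b+d>c$. At $b+d=c$, the exact penalty is the number of levels raised to the power $5/2$.

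## 1 Introduction

We study the optimization of objectives that can be simulated at several resolutions, such as the loss of a neural stochastic differential equation (SDE). MLMC [1] writes such an objective as a sum of level differences. If level $\ell$ has variance $V_\ell$ and cost $C_\ell$, MLMC estimates one gradient to accuracy $\varepsilon$ at cost of order $(\sum_\ell\sqrt{V_\ell C_\ell})^2/\varepsilon^2$. Hu, Chen and He [2] analyzed SGD with such estimators.

Ishikawa [3] observed that the smoothness constants of the differences also decay, so that fine-level gradients remain usable for many steps. The resulting delayed MLMC method has much lower parallel complexity. It keeps the sample allocation designed for a single gradient, and its analysis shows no saving in total work.

This leaves a natural question: *what replaces $(\sum_\ell\sqrt{V_\ell C_\ell})^2$ when a sample can serve many iterations?* We answer it with matching upper and lower bounds, whose constants do not depend on the number of levels. No geometric structure is required. The answer also says how to combine recycling with recursive variance reduction, a possibility raised in [3]: it is optimal to assign each level to one of the two techniques.

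We close this section with the nearest earlier results. For one level, Arjevani et al. [4] proved that the rates $\varepsilon^{-4}$ and, under mean-square smoothness, $\varepsilon^{-3}$ are optimal. Fradin et al. [5] treated the two smoothness constants separately, for zero-respecting algorithms. For two levels, Chayti and Karimireddy [6] and Woodworth, Mishchenko and Bach [7] showed that a cheap proxy lets the number of expensive samples scale with the smoothness of the difference. This suggests the threshold $b+d=c$, but does not determine how the costs of many levels combine. Chen, Wei and Luo [8] optimize the allocation within one iteration for sums with unequal variances. Peng, Tang and Jia [9] determine the complexity of sums with exact gradients and a common smoothness constant, and list noisy oracles as an open direction.

## 2 Background on the Multilevel Model

Let $\hat F_0,\dots,\hat F_{\ell_{\max}}$ be simulations of increasing accuracy, and let $\hat F_{-1}=0$. Write $\hat f_\ell=\hat F_\ell-\hat F_{\ell-1}$ and $f_\ell(x)=\mathbb E\hat f_\ell(x,\xi)$, and suppose $\mathbb E\nabla\hat f_\ell=\nabla f_\ell$. The objective is $F=\sum_\ell f_\ell$ on $\mathbb R^m$. We start at $x_0=0$ and assume $F(0)-\inf F\le D$. All constants below are positive.

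**Assumption 1 (Cost).** One evaluation of $\nabla\hat f_\ell$ costs $C_\ell$.

**Assumption 2 (Variance).** $\mathbb E\|\nabla\hat f_\ell(x,\xi)-\nabla f_\ell(x)\|^2\le V_\ell$ for all $x$.

**Assumption 3 (Smoothness).** $\nabla f_\ell$ is $L_\ell$-Lipschitz. For a given $\bar L_\ell\in[L_\ell,\infty]$ and all $x\ne y$,
$$\mathbb E\|\nabla\hat f_\ell(x,\xi)-\nabla\hat f_\ell(y,\xi)\|^2\le\bar L_\ell^2\|x-y\|^2 .$$

The setting of [3] is the case $b>c$ of
$$C_\ell=2^{c\ell},\qquad V_\ell=M2^{-b\ell},\qquad L_\ell=L2^{-d\ell},\qquad \bar L_\ell=\infty. \tag{1}$$

An algorithm knows these constants and may be randomized. It adaptively makes queries $(\ell,x,i)$ and receives $\nabla\hat f_\ell(x,\xi_{\ell,i})$. The seeds $\xi_{\ell,i}$ are independent and may be reused. Consider the least worst-case expected cost of returning $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|^2\le\varepsilon^2$ on every instance. We denote its supremum over $m$ by $\mathrm{Cost}^*(\varepsilon)$.

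Set
$$w_\ell=\sqrt{V_\ell C_\ell},\qquad v_\ell=\big(C_\ell\bar L_\ell\sqrt{V_\ell}\big)^{1/2},\qquad W=\sum_\ell w_\ell,\qquad L'=\sum_\ell L_\ell .$$
For a set $G$ of levels, $w(G)$ and $L(G)$ denote the sums of $w_\ell$ and $L_\ell$ over $G$. SGD with ordinary MLMC takes $O(L'D/\varepsilon^2)$ steps of cost $O(W^2/\varepsilon^2)$ each.

## 3 Extrapolated Delayed MLMC for SGD

A stale gradient lags behind the trajectory, and the lags of different levels can all point the same way. We make two changes to the delayed estimator to prevent this. First, a level is sampled at a random iterate of its last period, which gives an unbiased estimate of its average gradient over that period. Second, we extrapolate from the last two estimates. The bias then telescopes over long time intervals and varies little over short ones. Levels with different periods therefore have almost orthogonal biases.

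Random evaluation times are familiar from randomized ODE solvers [10], and the extrapolation from optimistic gradient methods [11]. We apply both on a set $S$ of levels. The other levels use the SARAH/SPIDER recursion [12, 13].

Below, $\mathrm{mean}_\ell(x,N)$ is the average of $N$ fresh samples of $\nabla\hat f_\ell(x,\cdot)$. The periods $p_\ell$ are positive integers, and are powers of two for $\ell\in S$.

**Algorithm 1 (SGD with extrapolated delayed MLMC).** For $t=0,\dots,T-1$:

1. For each $\ell\in S$, let $n=\lfloor t/p_\ell\rfloor$.
   - If $t=0$, draw one batch and set $Y_{\ell,-1}=Y_{\ell,-2}=\mathrm{mean}_\ell(x_0,N^0_\ell)$.
   - If $t=np_\ell>0$, draw a fresh uniform $\tau\in\{t-p_\ell,\dots,t-1\}$ and set $Y_{\ell,n-1}=\mathrm{mean}_\ell(x_\tau,N_\ell)$.
   - Set $g_{\ell,t}=2Y_{\ell,n-1}-Y_{\ell,n-2}$.
2. For each $\ell\notin S$:
   - If $p_\ell$ divides $t$, set $g_{\ell,t}=\mathrm{mean}_\ell(x_t,N_\ell)$, using $N^0_\ell$ samples when $t=0$.
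   - Otherwise draw a Poisson$(B_\ell)$ number of fresh seeds $\xi_i$ and set
   $$g_{\ell,t}=g_{\ell,t-1}+B_\ell^{-1}\sum_i\big[\nabla\hat f_\ell(x_t,\xi_i)-\nabla\hat f_\ell(x_{t-1},\xi_i)\big].$$
3. Set $g_t=\sum_\ell g_{\ell,t}$ and $x_{t+1}=x_t-\alpha g_t$.

Return a uniformly random one of $x_0,\dots,x_{T-1}$.

Since $\tau$ can be drawn in advance, the method stores $O(1)$ vectors per level. Appendix A gives the periods and batch sizes.

## 4 Theoretical Guarantee

Divide a set $S$ of levels into the classes $S_k=\{\ell\in S: 8^k\le w_\ell/L_\ell<8^{k+1}\}$, $k\in\mathbb Z$, and define
$$\Phi(S)=\Big(\sum_k\big[w(S_k)^2L(S_k)\big]^{2/5}\Big)^{5/2},\qquad \Psi(S)=\Big(\sum_{\ell\in S}v_\ell\Big)^2 .$$
Thus $\Phi$ is a dyadic form of the Lorentz quasi-norm $L^{1/3,\,2/5}$ of the ratios $L_\ell/w_\ell$, with weights $w_\ell$. Our main theorem is proved in Appendix B.

**Theorem 1 (Minimax Cost for Non-Convex Functions).** *Under Assumptions 1–3, let $\varepsilon^2\le\min\{L'D/2,V_0,\dots,V_{\ell_{\max}}\}$. Then, up to universal constant factors,*
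$$\mathrm{Cost}^*(\varepsilon)\asymp\frac{W^2}{\varepsilon^2}+D\min_{S}\left\{\frac{\Phi(S)}{\varepsilon^4}+\frac{\Psi(S^c)}{\varepsilon^3}\right\}.$$
*Algorithm 1 attains this cost with $\alpha=1/(50L')$ and $T=\lceil200L'D/\varepsilon^2\rceil$.*

The first term is the price of one MLMC gradient. An informal count explains $\Phi$. The iterates travel a distance of order $D/\varepsilon$. If class $k$ is allowed an error $\varepsilon_k$, it needs a batch of cost $w(S_k)^2/\varepsilon_k^2$ after every stretch of length $\varepsilon_k/L(S_k)$. Minimizing the total subject to $\sum_k\varepsilon_k^2=\varepsilon^2$ gives $D\Phi(S)/\varepsilon^4$.

The classes cannot be replaced by single levels. For $n$ levels with identical parameters, $\Phi=W^2L'$, and a level-by-level count would be too small by a factor $\sqrt n$.

**Corollary 2 (Geometric Levels).** *In setting (1), let $b\ge0$, $c,d>0$ and $n=\ell_{\max}+1$. For $\varepsilon$ as in Theorem 1, with constants depending only on $b,c,d$,*
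$$\mathrm{Cost}^*(\varepsilon)\asymp\frac{W^2}{\varepsilon^2}+\frac{LMD}{\varepsilon^4}\times\begin{cases}1,&b+d>c,\\ n^{5/2},&b+d=c,\\ 2^{(c-b-d)n},&b+d<c.\end{cases}$$

| Regime | MLMC + SGD | Delayed MLMC [3] | Algorithm 1 (optimal) |
|---|---|---|---|
| $c<b$ | $1$ | $n^2\log T$ | $1$ |
| $c=b$ | $n^2$ | not covered | $1$ |
| $b<c<b+d$ | $2^{(c-b)n}$ | not covered | $1$ |
| $c=b+d$ | $2^{dn}$ | not covered | $n^{5/2}$ |
| $c>b+d$ | $2^{(c-b)n}$ | not covered | $2^{(c-b-d)n}$ |

*Table 1: The factor multiplying $LMD/\varepsilon^4$ in each bound on the total cost.*

## 5 Examples

We illustrate the bounds with $c=d=1$, the values used for deep hedging in [3]. We take $2^{\ell_{\max}}\asymp1/\varepsilon$, as required when the gradient bias is proportional to the time step, and keep $L,M,D$ fixed.

**Weak coupling.** For every $b\in(0,1]$ the optimal cost is $\Theta(\varepsilon^{-4})$. The ordinary MLMC bound is $\varepsilon^{-4}\log^2(1/\varepsilon)$ at $b=1$ and $\varepsilon^{-5+b}$ for $b<1$.

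**No coupling.** Suppose the fine and coarse simulations use independent noise and have gradients of bounded variance. Then $b=0$, while $d$ is unchanged because it concerns only expectations. Ordinary MLMC gives $\varepsilon^{-5}$, as does naive SGD. The optimal cost is $\Theta(\varepsilon^{-4}\log^{5/2}(1/\varepsilon))$.

**Both techniques.** Let $b=1/2$, and assume in addition that $\bar L_\ell=L2^{\ell/4}$. Using either technique on all levels gives $\varepsilon^{-4}$. The optimum is $\Theta(\varepsilon^{-11/3})$, attained by recycling the levels with $2^\ell\ge\varepsilon^{-2/3}$. No other choice of $S$ does better, since the level at this boundary contributes $\varepsilon^{-11/3}$ whether or not it belongs to $S$.

## 6 Conclusions

Recycling reduces the total work of multilevel optimization, sometimes by a power of $1/\varepsilon$, and Theorem 1 gives the size of this reduction for every profile of levels. The result is a worst-case statement in unrestricted dimension. It assumes known constants and an accuracy below the noise bound of a single sample. We have not tested the method numerically.

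## Appendix A: Optimal Sample Size Allocation with Recycling

The convergence of Algorithm 1 will depend on its periods and batch sizes only through
$$\kappa^2=\sum_{j\ge0}\kappa_j^2+\sum_{\ell\notin S}\frac{(p_\ell-1)\bar L_\ell^2}{B_\ell},\qquad \sigma^2=\sum_\ell\Big(\frac{V_\ell}{N_\ell^0}+\frac{5V_\ell}{N_\ell}\Big),$$
where $\kappa_j=2^j\sum_{\ell\in S:\,p_\ell=2^j}L_\ell$.

**Lemma 3 (Allocation).** *Let $\Psi=\Psi(S^c)<\infty$, $\Phi=\Phi(S)$ and $0<\delta\le\min_\ell\sqrt{V_\ell}$. There are parameters with $\kappa\le2L'$ and $\sigma^2\le16\delta^2$ for which $T$ iterations have expected cost at most*
$$\frac{2W^2}{\delta^2}+\frac T{L'}\Big(\frac{27\Phi}{\delta^2}+\frac{4\Psi}{\delta}\Big).$$

*Proof.* Each $N^0_\ell$ and $N_\ell$ below is the ceiling of a number that is at least one, so rounding costs at most a factor of two.

*Initial batches.* Take $N_\ell^0=\lceil V_\ell W/(w_\ell\delta^2)\rceil$. Then $\sum_\ell V_\ell/N^0_\ell\le\delta^2$, at cost at most $2W^2/\delta^2$.

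*Levels in $S$.* Suppose $S\neq\emptyset$. The numbers $e_j^0=(w(S_j)^2L(S_j)/\Phi)^{1/5}$ have squares summing to one. We replace them by $e_k=\max_j2^{-|j-k|}e_j^0$, a frequency envelope in the sense of [14]. It satisfies
$$e_k^0\le e_k\le1,\qquad e_{k+1}\le2e_k,\qquad\sum_ke_k^2\le\sum_{i\in\mathbb Z}4^{-|i|}=\tfrac53 .$$
Put $r_k=\Phi^{-1/3}4^ke_k^{-2/3}$, so that $r_{k+1}>2r_k$. The definition of $S_k$ gives $L(S_k)^3\le64^{-k}\Phi e_k^5$ and $w(S_k)^3\le8^{k+1}\Phi e_k^5$. Equivalently,
$$r_kL(S_k)\le e_k,\qquad w(S_k)^2\le4\Phi e_k^4r_k. \tag{2}$$

For $\ell\in S_k$, let $p_\ell$ be the largest power of two not exceeding $\max\{1,L'r_k\}$, and let
$$N_\ell=\big\lceil V_\ell\,w(S_k)/(w_\ell e_k^2\delta^2)\big\rceil.$$
No two classes share a period larger than one, and $\kappa_0\le L'$. Hence (2) gives $\sum_j\kappa_j^2\le(1+\frac53)L'^2$. Also $\sum_{\ell\in S}V_\ell/N_\ell\le\frac53\delta^2$.

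After time zero, class $k$ is sampled at most $2T/(L'r_k)$ times, at cost at most $2w(S_k)^2/(e_k^2\delta^2)$ each time. By (2), the total is at most $16T\Phi\sum_ke_k^2/(L'\delta^2)\le27T\Phi/(L'\delta^2)$.

*Levels outside $S$.* Put $\pi_\ell=v_\ell/\sqrt\Psi$ and $q_\ell=L'\sqrt{V_\ell}/(\bar L_\ell\delta)$, and take
$$p_\ell=\lceil q_\ell\rceil,\qquad N_\ell=\Big\lceil\frac{V_\ell}{\pi_\ell\delta^2}\Big\rceil,\qquad B_\ell=\frac{q_\ell\bar L_\ell^2}{\pi_\ell L'^2}.$$
These levels add at most $L'^2$ to $\kappa^2$ and at most $\delta^2$ to $\sum_\ell V_\ell/N_\ell$. Their expected cost after time zero is at most
$$T\sum_{\ell\notin S}C_\ell\Big(\frac{N_\ell}{q_\ell}+2B_\ell\Big)\le T\sum_{\ell\notin S}\frac{4v_\ell^2}{\pi_\ell L'\delta}=\frac{4T\Psi}{L'\delta}.$$
Altogether $\kappa^2\le\frac{11}3L'^2$ and $\sigma^2\le\frac{43}3\delta^2$. ∎

## Appendix B: Theoretical Analysis

### B.1 The Upper Bound

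We first show that the bias of a level is concentrated at the time scale of its period. For a vector sequence $y=(y_t)_{t\in\mathbb Z}$, write $\|y\|_2^2=\sum_t\|y_t\|^2$ and $y'_t=y_{t+1}-y_t$. Let $P_i$ replace a sequence by its mean on each block $[n2^i,(n+1)2^i)$. For a period $p=2^j$ with block means $\bar y_n$, define
$$(E_jy)_t=y_t-2\bar y_{n-1}+\bar y_{n-2},\qquad n=\lfloor t/p\rfloor .$$

**Lemma 4 (Localization of the Bias).** *If $y'$ has finite support, then for all $i,j\ge0$,*
$$\|(I-P_i)y\|_2\le2^i\|y'\|_2,\qquad \|(P_i-P_{i+1})E_jy\|_2\le2\cdot2^{-|i-j|/2}\,2^j\|y'\|_2 .$$

*Proof.* The distance of $y_t$ from its block mean is at most the sum of $\|y'_s\|$ over the block. Cauchy–Schwarz gives the first inequality.

For $i<j$, the sequence $E_jy-y$ is constant on blocks of length $2^{i+1}$. Therefore
$$\|(P_i-P_{i+1})E_jy\|_2\le\|(I-P_{i+1})y\|_2\le2^{i+1}\|y'\|_2,$$
which suffices.

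For $i\ge j$, put $q=2^{i-j}$ and $z_n=\bar y_n-\bar y_{n-1}$. Since $z_n$ is a block mean of $y_t-y_{t-p}$, we have $p\sum_n\|z_n\|^2\le p^2\|y'\|_2^2$. The mean of $E_jy$ on block $n$ is $z_n-z_{n-1}$. Its mean on the $k$-th block of length $pq$ thus telescopes to $(z_{(k+1)q-1}-z_{kq-1})/q$. Hence
$$\|(P_i-P_{i+1})E_jy\|_2^2\le\|P_iE_jy\|_2^2\le\frac{4p}q\sum_n\|z_n\|^2\le\frac{4p^2}q\|y'\|_2^2. \qquad∎$$

This lets us add the errors of the levels without losing a factor that depends on their number.

**Lemma 5 (Error of the Estimator).** *With $X=\sum_{t<T}\|x_{t+1}-x_t\|^2$,*
$$\sum_{t<T}\mathbb E\|g_t-\nabla F(x_t)\|^2\le2T\sigma^2+298\,\kappa^2\,\mathbb EX .$$

*Proof.* All second moments are finite by induction on $t$. Set $x_t=x_0$ for $t<0$ and $x_t=x_T$ for $t>T$. The sequence $y^\ell_t=\nabla f_\ell(x_t)$ satisfies $\|(y^\ell)'\|_2^2\le L_\ell^2X$. Write
$$g_t-\nabla F(x_t)=\zeta_t-\beta_t,\qquad\beta=\sum_{\ell\in S}E_{\log_2p_\ell}\,y^\ell .$$
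The sequence $\beta$ has finite support, so it is the orthogonal sum of the sequences $(P_i-P_{i+1})\beta$. Apply Lemma 4 and Young's convolution inequality, using $\sum_{i\in\mathbb Z}2^{-|i|/2}<6$. On every sample path,
$$\|\beta\|_2^2\le X\sum_i\Big(2\sum_j2^{-|i-j|/2}\kappa_j\Big)^2\le144\,\kappa^2X. \tag{3}$$

It remains to bound the noise $\zeta_t$. A level $\ell\in S$ contributes $2\nu_{\ell,n-1}-\nu_{\ell,n-2}$, where $\nu_{\ell,n}=Y_{\ell,n}-\bar y^\ell_n$. Here the initial error $\nu_{\ell,-1}=\nu_{\ell,-2}$ has total coefficient $1$, $-1$ or $0$. A level $\ell\notin S$ contributes the error of its last full batch and the errors of the increments since then.

Order all these sampling errors as they are drawn. Each has conditional mean zero, and their coefficients are deterministic. Their second moments therefore add.

For $\ell\in S$ and $n\ge0$, the conditional second moment of $\nu_{\ell,n}$ is at most $V_\ell/N_\ell$ plus the variance of $y^\ell$ over block $n$. By the first inequality of Lemma 4, these block variances contribute at most $5p_\ell^2L_\ell^2\,\mathbb EX$ to the sum over $t$. Note that $\sum_{\ell\in S}p_\ell^2L_\ell^2\le\sum_j\kappa_j^2$.

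For $\ell\notin S$, an increment is a compound Poisson sum with conditional variance at most $\bar L_\ell^2\|x_t-x_{t-1}\|^2/B_\ell$. It is kept for at most $p_\ell-1$ steps. Consequently
$$\sum_{t<T}\mathbb E\|\zeta_t\|^2\le T\sigma^2+5\kappa^2\,\mathbb EX.$$
Combine this with (3) and $\|\zeta_t-\beta_t\|^2\le2\|\zeta_t\|^2+2\|\beta_t\|^2$. ∎

**Lemma 6 (Convergence).** *If $\alpha\le\min\{1/(2L'),1/(25\kappa)\}$, then*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(x_t)\|^2\le\frac{2D}{\alpha T}+2\sigma^2 .$$

*Proof.* Since $F$ is $L'$-smooth and $\alpha L'\le1/2$, expanding $\langle\nabla F(x_t),g_t\rangle$ in the descent inequality gives
$$F(x_{t+1})\le F(x_t)-\frac\alpha2\|\nabla F(x_t)\|^2+\frac\alpha2\|g_t-\nabla F(x_t)\|^2-\frac{\|x_{t+1}-x_t\|^2}{4\alpha}.$$
Sum over $t$ and apply Lemma 5. The coefficient of $\mathbb EX$ is $149\alpha\kappa^2-1/(4\alpha)\le0$. ∎

### B.2 The Lower Bound

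The first term of Theorem 1 follows from a standard two-point argument.

**Lemma 7 (Cost of One Gradient).** *If $\varepsilon^2\le L'D/2$, then $\mathrm{Cost}^*(\varepsilon)\ge W^2/(16\varepsilon^2)$.*

*Proof.* On $\mathbb R$, with standard Gaussian $\xi$, take
$$\hat f_\ell(x,\xi)=\tfrac12L_\ell x^2+\big(\pm2\varepsilon w_\ell/W+\sqrt{V_\ell}\,\xi\big)x,$$
using one sign for all levels. The gap is $2\varepsilon^2/L'\le D$, and $F'(x)=L'x\pm2\varepsilon$. By Markov's inequality, a valid output is negative with probability at least $3/4$ for the plus sign, and at most $1/4$ for the minus sign. By Pinsker's inequality, the two transcripts have relative entropy at least $1/2$. A query at level $\ell$ contributes at most $8\varepsilon^2C_\ell/W^2$, so the chain rule gives the claim. ∎

For the second term, we arrange the levels into groups that hide common directions. Fix $\lambda>0$. A *group* is a nonempty set $G$ of levels, together with an amplitude $a=a_G>0$ and a length $r=r_G>0$, such that

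- **(G1)** $w_\ell\,a\le w(G)L_\ell\,r$ for all $\ell\in G$;
- **(G2)** $\sqrt{V_\ell}\le\bar L_\ell\,r$ for all $\ell\in G$;
- **(G3)** $\lambda a^4r\le w(G)^2$.

These conditions remain true when $a$ is decreased. Summing (G1) gives $a/r\le L(G)$.

**Lemma 8 (Grouping).** *For every $\lambda>0$ there are a set $S$ and disjoint groups with*
$$\sum_Ga_G^2\ge\Big(\frac{\Phi(S)}{512\lambda}\Big)^{2/5}+\Big(\frac{\Psi(S^c)}{2\lambda}\Big)^{1/2}.$$

*Proof.* Fix $k$ and consider all levels with $8^k\le w_\ell/L_\ell<8^{k+1}$. Put
$$\rho=8^{-k-1},\qquad \mu(r)=\rho^{-2}\lambda^{-1/2}r^{-5/2},\qquad R_\ell=\sqrt{V_\ell}/\bar L_\ell .$$
Suppose a set $G$ of these levels satisfies $\max_GR_\ell\le r$ and $w(G)\ge\mu(r)$. Then it is a group with $a^2=w(G)/\sqrt{\lambda r}$. Indeed, (G2) and (G3) are immediate, and $w(G)\ge\mu(r)$ is equivalent to $a\le\rho\,w(G)r$, which implies (G1).

Split the levels with $R_\ell>0$ into cells $\{\ell:2^{j-1}<R_\ell\le2^j\}$, $j\in\mathbb Z$. Call a cell $G$ heavy if $w(G)\ge\mu(2^j)$. Each heavy cell is a group with $r=2^j$. Since $v_\ell=w_\ell/\sqrt{R_\ell}$, it has $a^2\ge\sum_{\ell\in G}v_\ell/\sqrt{2\lambda}$.

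Let $S$ consist of the levels, over all $k$, that lie in no heavy cell. The heavy cells give the second term of the claim.

If $S_k\ne\emptyset$, choose $r$ with $\mu(r)=w(S_k)/4$. The levels of $S_k$ with $R_\ell>r$ have total weight at most $\sum_{2^j>r}\mu(2^j)\le2\mu(r)$. The remaining levels of $S_k$ therefore form a group with
$$a^2\ge\frac{\mu(r)}{\sqrt{\lambda r}}=\Big(\frac{\rho\,\mu(r)^3}{\lambda}\Big)^{2/5}\ge\Big(\frac{w(S_k)^2L(S_k)}{512\lambda}\Big)^{2/5},$$
where we used $L(S_k)\le8\rho\,w(S_k)$. Summing over $k$ gives the first term. ∎

We now build the hard function. Fix $\eta>0$ and disjoint groups with
$$\sum_Ga_G^2=\eta^2,\qquad \eta/L'\le r_G<D/\eta. \tag{4}$$
All groups will share one coordinate $z$. Along it, group $G$ has a *site* every $r_G$ units, and each site has a coordinate of its own. If the nearest site is not activated, the gradient has size at least $a_G$ in that coordinate. If it is activated, the group instead pushes $z$ with a force of order $a_G^2/\eta$. Contributions of the first kind add in squares and those of the second kind add linearly, so both total order $\eta$.

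Fix two smooth nondecreasing functions $\phi$ and $\psi$. The function $\phi$ is the identity on $[-1,1]$, satisfies $|\phi|\le2$, and has $\phi'=0$ outside $[-2,2]$. The function $\psi$ equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Put
$$\omega(u)=\int_0^{-u}\psi,\qquad\chi(t)=1-\psi(|t|),\qquad\bar\chi=\int\chi\le2.$$
For $n\ge2$, let $\chi_n(t)=\sum_{i\in\mathbb Z}\chi(t-in)$. Let $\gamma_n$ be the periodic primitive of $\chi_n-\bar\chi/n$ with minimum zero, so that $0\le\gamma_n\le2$. Set $A_0=4\|\chi'\|_\infty$ and $A=2A_0+2$.

For each group, dropping the subscript $G$, set
$$n=\lceil D/(\eta r)\rceil\ge2,\qquad s=ar/\eta\le r,\qquad\pi=a^2/\eta^2 .$$
Give its sites $j=1,\dots,n$ the coordinates $y_{G,j}$, and write $u_j=y_{G,j}/s$. Define $H=\sum_{G,j}H_{G,j}$, where
$$H_{G,j}(z,y)=as\big[\omega(u_j)-\chi_n(z/r-j)\,\phi(u_j)-A\gamma_n(z/r-j)\,\psi(u_j)\big].$$
Call site $j$ *near* $z$ if $\operatorname{dist}(z/r-j,n\mathbb Z)<1$. Each group has at most two near sites. Finally, let
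$$Q(y)=\sum_G\frac{\pi_G}{n_G}\,\#\{j:y_{G,j}>s_G/2\}.$$
From here on, $O(\cdot)$ hides universal constants only.

**Lemma 9 (The Hard Function).**

*(a) $H$ has a bounded gradient, $H(0)=0$, $H\ge-O(D)$, and $\langle\nabla_yH,y\rangle\ge-O(D)$.*

*(b) $\|\nabla^2H\|=O(L')$.*

*(c) If $Q(y)\le1/8$, then $\|\nabla H(z,y)\|\ge\eta/2$.*

*Proof.* (a) We have $\sum_Gasn\le\sum_G2\pi D=2D$. Moreover $\omega\ge0$, $|\omega'|\le1$ and $u\omega'(u)\ge0$. The functions $\phi$ and $\psi$ are bounded and have compactly supported derivatives. These facts give all four claims.

(b) The $y$-block of the Hessian is diagonal, with entries $O(a/s)=O(\eta/r)=O(L')$. A mixed derivative in $z$ and $y_{G,j}$ is $O(a/r)$ at a near site and $O(a/(rn))$ elsewhere. The mixed derivatives of one group thus have Euclidean norm $O(a/r)$. Only near sites contribute to $\partial_z^2H$, each by $O(as/r^2)=O(a/r)$. Finally, $\sum_Ga/r\le\sum_GL(G)\le L'$.

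(c) In each group choose a site $j$ with $\chi_n(z/r-j)=1$. Call the group active if $u_j\ge1$. For an inactive group,
$$-\partial_{y_{G,j}}H=a\big[\psi(-u_j)+\phi'(u_j)+A\gamma_n\psi'(u_j)\big]\ge a,$$
because all three terms are nonnegative and one of the first two equals $1$. If the inactive groups have total $\pi$-weight at least $1/4$, this gives $\|\nabla_yH\|\ge\eta/2$.

Otherwise the active groups have weight at least $3/4$. Since $as/r=\pi\eta$,
$$\begin{aligned}-\partial_zH&=\eta\sum_G\pi\sum_j\Big[\chi_n'\,\phi(u_j)+A\Big(\chi_n-\frac{\bar\chi}n\Big)\psi(u_j)\Big]\\&\ge\eta\Big(-A_0+\frac{3A}4-2AQ(y)\Big)\ge\eta. \qquad∎\end{aligned}$$

Next we hide the site coordinates. The random rotation and bounded radial map are adapted from [15], and the Bernoulli noise from [4].

**Lemma 10 (Cost of Finding the Sites).** *There is a universal $K\ge1$ such that (4) implies $\mathrm{Cost}^*(\eta/(8K))\ge\lambda D\eta/320$.*

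*Proof. Step 1: splitting $H$.* Define
$$h_{G,j}=-ar\,\chi_n(z/r-j)\,\phi(y_{G,j}/r),\qquad H_0=\sum_{G,j}(H_{G,j}-h_{G,j}).$$
Then $\|\nabla h_{G,j}\|=O(a)$ and $\|\nabla^2h_{G,j}\|=O(a/r)$, and both derivatives vanish unless the site is near $z$. Hence $\|\nabla^2H_0\|=O(L')$. When $|y_{G,j}|\le s/2$, both $H_{G,j}$ and $h_{G,j}$ equal $-a\chi_n(z/r-j)\,y_{G,j}$. Thus
$$H_{G,j}-h_{G,j}=0\quad\text{whenever }|y_{G,j}|\le s/2. \tag{5}$$

*Step 2: embedding.* Let $J=\sum_Gn_G$, and let $U$ be an $(m-1)\times J$ matrix with orthonormal columns. For $x=(z,x')\in\mathbb R^m$, substitute $y=U^\top\Pi(x')$ in all the functions above, and set $F=H+\Omega$, where
$$\Pi(x')=R\,\phi\Big(\frac{\|x'\|}R\Big)\frac{x'}{\|x'\|},\qquad\Omega(x')=\eta R\,\omega\Big(-\frac{\|x'\|}R\Big).$$
The map $\Pi$ is the identity on the ball of radius $R$ and is bounded by $2R$. Its first two derivatives have operator norms $O(1)$ and $O(1/R)$. Also $\Omega\ge0$, $\Omega(0)=0$ and $\|\nabla^2\Omega\|=O(\eta/R)$.

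The functions being composed have bounded gradients. For $R$ large enough, independently of $m$ and $U$, the derivative bounds of Step 1 therefore persist, and $H_0+\Omega$ is $O(L')$-smooth. The gap of $F$ is $O(D)$.

If $\|x'\|\le R$, then $\nabla_{x'}F=U\nabla_yH+\eta\,\psi(\|x'\|/R)\,x'/\|x'\|$. The last term vanishes for $\|x'\|\le R/2$, so Lemma 9(a) gives
$$\|\nabla F\|^2\ge\|\nabla H(z,y)\|^2-O(\eta D/R).$$
If $\|x'\|\ge R$, the radial derivative of $F$ in $x'$ is
$$\eta+\frac{\phi'(\|x'\|/R)}{R\,\phi(\|x'\|/R)}\langle\nabla_yH,y\rangle\ge\eta-O(D/R).$$
After enlarging $R$, Lemma 9(c) yields
$$Q(y)\le1/8\quad\Longrightarrow\quad\|\nabla F(x)\|\ge\eta/4. \tag{6}$$

*Step 3: the levels.* For $\ell\in G$, let $\theta_\ell=w_\ell/w(G)$ and $\beta_\ell=\min\{1,C_\ell a^2/w(G)^2\}$. A seed consists of independent Bernoulli$(\beta_\ell)$ coins $\xi_1,\dots,\xi_n$. Set
$$\hat f_\ell=\frac{L_\ell}{L'}(H_0+\Omega)+\theta_\ell\sum_j\frac{\xi_j}{\beta_\ell}\,h_{G,j}.$$
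For a level in no group, keep only the first term. The means sum to $F$.

By (G1), $\theta_\ell a/r\le L_\ell$, so $f_\ell$ is $O(L_\ell)$-smooth. The coefficients $\theta_\ell\xi_j/\beta_\ell$ are independent, with variance
$$\theta_\ell^2(1/\beta_\ell-1)\le V_\ell/a^2 .$$
At most two sites contribute at one point, so the gradient variance is $O(V_\ell)$. At most four contribute at two points, so the squared mean-square smoothness constant is $O(L_\ell^2+V_\ell/r^2)$. This is $O(\bar L_\ell^2)$ by (G2).

Dividing all sample functions by a universal $K$ therefore gives an instance satisfying Assumptions 1–3 with gap at most $D$. We continue in the undivided scale. By Markov's inequality, an algorithm with accuracy $\eta/(8K)$ satisfies
$$\mathbb P\big(\|\nabla F(\hat x)\|\ge\eta/4\big)\le1/4\quad\text{for every }U. \tag{7}$$

*Step 4: information.* Draw $U$ uniformly, and stop the algorithm before its cost would exceed $\mathcal B=\lambda D\eta/160$. Say that a query at level $\ell\in G$ *finds* site $(G,j)$ if that site is near the queried $z$ and its coin in the queried seed equals $1$. Consider a modified oracle that omits all terms belonging to sites not found by the current query or an earlier one. We analyze the run with this oracle.

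Fix the coins and the algorithm's randomness. Each query, and hence the choice of the sites it finds, is then a function of the columns of $U$ at previously found sites. Conditionally on those columns, each other column is uniform on a unit sphere in a subspace of dimension at least $m-1-J$. Its coordinate $y_{G,j}$ at the next query, or at the output, has second moment at most $4R^2/(m-1-J)$.

There are at most $\mathcal B/\min_\ell C_\ell$ queries. For $m$ large enough, independently of the algorithm, Chebyshev's inequality and a union bound give the following event probability at least $0.99$: at every query and at the output, each site not previously found has $|y_{G,j}|<s_G/2$.

On this event, the modified and true runs coincide. The omitted terms of $H_0$ have zero gradient by (5). Each omitted $h_{G,j}$ either has coefficient zero or belongs to a site that is not near.

Let $Z=\sum_G(\pi_G/n_G)\,\#\{\text{found sites of }G\}$. A query examines the coins of at most two unfound sites. Each such coin is either fresh or already known to be zero. By (G3), a query at level $\ell\in G$ therefore increases $Z$ in conditional expectation by at most
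$$\frac{2\beta_\ell\pi}n\le\frac{2C_\ell a^4r}{w(G)^2D\eta}\le\frac{2C_\ell}{\lambda D\eta}.$$
Queries at other levels do not change $Z$. At the end of the modified run we thus have $\mathbb EZ\le1/80$, and so $\mathbb P(Z>1/8)\le0.1$.

On the event above, the output satisfies $Q\le Z$. By (6), with probability at least $0.89$, the true run either costs more than $\mathcal B$ or returns a point with $\|\nabla F\|\ge\eta/4$. By (7), it costs more than $\mathcal B$ with probability at least $0.64$. For some fixed $U$, its expected cost is therefore at least $\mathcal B/2$. ∎

### B.3 Proofs of the Main Results

**Proof of Theorem 1.** For the upper bound, apply Lemma 3 with a minimizing $S$ and $\delta=\varepsilon/8$. The stated $\alpha$ satisfies the conditions of Lemma 6, and both terms of that lemma's bound are at most $\varepsilon^2/2$. Since $T\le201L'D/\varepsilon^2$, Lemma 3 gives the claimed cost.

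For the lower bound, Lemma 7 supplies the first term. For the second, set
$$\eta=8K\varepsilon,\qquad\lambda=2^{-15}\min_S\Big\{\frac{\Phi(S)}{\eta^5}+\frac{\Psi(S^c)}{\eta^4}\Big\}\in(0,\infty).$$
It suffices to show that $\mathrm{Cost}^*(\varepsilon)$ is at least a universal multiple of $\lambda D\eta$.

Take the set and the groups of Lemma 8. Either $\Phi(S)\ge2^{14}\lambda\eta^5$ or $\Psi(S^c)\ge2^{14}\lambda\eta^4$. In both cases $\sum_Ga_G^2\ge4\eta^2$.

The groups with $r_G<\eta/L'$ satisfy $\sum a_G\le\sum r_GL(G)\le\eta$, so they contribute at most $\eta^2$. One of two cases must therefore hold.

- The groups with $r_G\ge D/\eta$ contribute at least $\eta^2$. By (G3), $W\ge\sum a_G^2\sqrt{\lambda r_G}\ge\eta^2\sqrt{\lambda D/\eta}$. Lemma 7 gives $\mathrm{Cost}^*(\varepsilon)\ge\lambda D\eta/16$.
- The groups with $\eta/L'\le r_G<D/\eta$ contribute at least $\eta^2$. Keep only these, and decrease their amplitudes until (4) holds. Lemma 10 gives $\mathrm{Cost}^*(\varepsilon)\ge\lambda D\eta/320$. ∎

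**Proof of Corollary 2.** Since $\bar L_\ell=\infty$, the minimizing $S$ contains every level. The ratio $w_\ell/L_\ell$ is proportional to $2^{((c-b)/2+d)\ell}$. If this exponent is nonzero, each class consists of a bounded number of consecutive levels, and so
$$\Phi(S)\asymp LM\Big(\sum_{\ell=0}^{\ell_{\max}}2^{2(c-b-d)\ell/5}\Big)^{5/2}.$$
Evaluating the geometric sum gives the three cases. If the exponent is zero, then $b=c+2d$ and there is a single class. Then $\Phi(S)=W^2L'\asymp LM$, in agreement with the first case. ∎
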